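# An isoperimetric characterization of almost-everywhere resilient distributed optimization under mobile attacks

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article determines, up to constant factors, how well convex distributed optimization can be solved on an arbitrary synchronous undirected network under mobile attacks. In every round, the adversary rewrites the memories and messages of $F$ nodes of its choice and forges the messages on links of total weight $F$. Since $F$ may far exceed the node degrees, some nodes must be given up. Let $I(s)$ be the size of the largest set of at most half of the $n$ nodes that is cut off by links of total weight at most $s$. Let $m=I(KF)$ for an absolute constant $K$. For Lipschitz costs on a compact convex set and $m\le n/4000$, we give a deterministic algorithm under which all estimates, outside a time-varying set of at most $9m$ nodes, approach one point with normalized suboptimality at most $5m/n$. Conversely, no deterministic algorithm gives up fewer than $I(F)/2$ nodes with suboptimality below $I(F)/(2n)$. Thus, on graphs of bounded degree, $F$ mobile Byzantine nodes do at most a constant times the harm of $O(F)$ crashed nodes. The algorithm uses knowledge of the graph and of $F$, and it is not computationally efficient.

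**Keywords:** Fault-tolerant distributed optimization, mobile adversaries, almost-everywhere agreement, isoperimetric profile.

## 1. INTRODUCTION

Large multi-agent systems are usually sparse. The number of neighbors of an agent stays bounded as the system grows, while the number of compromised agents need not. An attacker can then surround some agents, and the relevant question is how many agents it can mislead and by how much. A mobile attacker appears especially dangerous here. It eventually visits every agent and leaves corrupted memory behind, and small neighborhoods offer no reliable majority with which to repair it. This work shows that, up to constant factors, such an attacker gains nothing over one that simply cuts the network.

We first review the closest earlier work.

*Resilient Consensus and Optimization:* Filtering of extreme values gives consensus (LeBlanc et al., 2013) and safe optimization (Sundaram and Gharesifard, 2019; Su and Vaidya, 2021) under static attacks. Wang et al. (2022) treated consensus under mobile attacks. Our starting point is Wang et al. (2023), who obtained consensus and safety in scalar optimization under $F$ mobile adversaries. They require a complete graph with $n\ge 2F+1$, or in-degrees at least $n/2+2F+1$, and they observe that their estimates may oscillate forever. Other results for mobile adversaries on incomplete graphs need connectivity of order at least $F$ (Sasaki et al., 2013; Dowden, 2017; Fischer and Parter, 2023). Robust gossip on sparse graphs assumes a bound on the adversaries in every neighborhood (Gaucher et al., 2025). None of these results covers arbitrarily placed adversaries that outnumber the degrees.

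*Almost-Everywhere Agreement:* Dwork et al. (1988) proposed to handle that regime by giving up a few regular nodes. Upfal (1994) tolerated a linear number of faults on strong bounded-degree expanders, with exponential work. Bafna and Minzer (2025) did so efficiently on specially constructed networks, and Augustine et al. (2024) tolerated $o(n/\log n)$ faults on expanders of unknown topology. These results concern static faults and particular classes of graphs. Protecting data against fresh faults at every step goes back to von Neumann (1956), and to Gál and Szegedy (1995) for worst-case faults. There the designer chooses the wiring.

We make three contributions. First, we prove a confinement theorem that holds on every undirected graph: a simple local iteration encloses the damage done to a stored symbol, apart from nodes close in number to those recently attacked, in a set with small boundary. Second, we use it to reach approximate agreement, almost everywhere, on an arbitrary function of the inputs, up to the effect of few altered inputs. Third, we obtain upper and lower bounds for resilient optimization that match for every weighted undirected graph and every $F$, up to absolute constant factors in the bound and in $F$. The upper bound includes convergence to a fixed point and, for scalar problems, safety. Unlike Wang et al. (2023), we give up some regular nodes, require bidirectional links, and allow unrestricted messages and computation.

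Section 2 states the problem and proves the lower bound. Section 3 gives the algorithm and its analysis. Section 4 evaluates the bounds on examples, and Section 5 concludes.

## 2. PROBLEM FORMULATION

### 2.1 General notations

The Euclidean norm is $|\cdot|$, and $P_C$ is the projection onto a closed convex set $C$. The Hamming distance between two lists is $\operatorname{dist}$.

The network is an undirected graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$. Its links have weights $w_{ij}=w_{ji}>0$ with $\sum_j w_{ij}\le1$ for every $i$. On a graph of maximum degree $\Delta$, one may take $w_{ij}=1/\Delta$. For $S\subset\mathcal V$, write $w(\partial S)=\sum_{i\in S,\,j\notin S}w_{ij}$. Define

$$I(s)=\max\{|S|:\ |S|\le n/2,\ w(\partial S)\le s\},$$

$$B(s)=\max\{|S|:\ |S|\le n/2,\ \text{at most } s \text{ nodes of } S \text{ have a neighbor outside } S\}.$$

Thus $B(s)$ is the size of the largest minority that $s$ crashed nodes can cut off, counting the crashed nodes.

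### 2.2 Distributed optimization

Let $X\subset\mathbb R^d$ be compact and convex, with diameter $R>0$. Node $i$ has a convex $L$-Lipschitz cost $f_i:X\to\mathbb R$, where $L>0$, and a chosen minimizer $\mu_i$ of it. The goal is to

$$\text{minimize } f(x)=\frac1n\sum_{i=1}^n f_i(x)\quad\text{over } x\in X .$$

The minimum is denoted by $f^*$. Algorithms are deterministic and synchronous. The program of node $i$ may depend on the weighted graph, on $F$, $X$, $L$, $f_i$, and on the round number. As in Wang et al. (2023), the program, the cost and the clock cannot be altered. Everything else a node keeps is in its writable memory.

### 2.3 Mobile adversary model

In round $t$, each node announces an estimate $x_i(t)$, sends a message to each neighbor, collects its messages, and updates its memory. Missing or malformed data are replaced by defaults.

**Definition 1.** ($F$-total mobile attack) Let $F\ge1$ be an integer. At the start of each round, an omniscient adversary selects at most $F$ nodes and a set of links of total weight at most $F$. It rewrites the memories of these nodes and chooses their estimates and outgoing messages. It also chooses the messages on the selected links. All nodes then collect and update according to their programs. Nodes are not told whether they were attacked. In a *node attack*, no links are selected.

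Node attacks include the version of the model of Buhrman et al. (1995) used by Wang et al. (2023). They also allow different messages to different neighbors. Models in which a node stays faulty for one round after the adversary leaves are covered by doubling $F$.

**Definition 2.** (Almost-everywhere resilient optimization) An algorithm has *loss* $\ell$ and *error* $\varepsilon$ if, for all costs and attacks, there are points $z(t)\in X$ and sets $\mathcal U(t)$ of at most $\ell$ nodes such that:

1) (Consensus) $\max_{i\notin\mathcal U(t)}|x_i(t)-z(t)|\to0$.
2) (Accuracy) $\limsup_{t\to\infty}f(z(t))\le f^*+\varepsilon LR$.

Let $\lambda(F)$ be the infimum of $\max\{\ell,\varepsilon n\}$ over all algorithms. Let $\lambda_{\rm node}(F)\le\lambda(F)$ be the same quantity for node attacks.

### 2.4 Attacking the network by a cut

**Proposition 1.** Let $0<|S|\le n/2$. Suppose that $w(\partial S)\le F$, or that at most $F$ nodes of $S$ have a neighbor outside $S$. Then every algorithm with $\ell<n/4$ has $\varepsilon\ge|S|/(2n)$, and every algorithm with $\varepsilon<1/4$ has $\ell\ge|S|/2$. In the second case, a static node attack suffices.

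*Proof.* The adversary permanently selects the links leaving $S$, or the nodes of $S$ with a neighbor outside. It uses fixed messages and estimates. The estimates on either side are then independent of the costs on the other side.

Let $\nu$ be the unit direction of a diameter of $X$. Let $(V_1,V_2)$ be $(S,\mathcal V\setminus S)$ or $(\mathcal V\setminus S,S)$. Consider two runs with zero costs on $V_2$. All costs on $V_1$ are $L\langle\nu,x\rangle$ in the first run and $-L\langle\nu,x\rangle$ in the second.

If $2\ell<|V_2|$, then at each time some node of $V_2$ lies outside both exceptional sets. The distance between the two targets $z(t)$ therefore tends to zero. At any point of $X$, the two suboptimalities sum to $|V_1|LR/n$. Hence $\varepsilon\ge|V_1|/(2n)$. The two choices of $(V_1,V_2)$ give the two claims. ∎

## 3. ALMOST-EVERYWHERE RESILIENT OPTIMIZATION ALGORITHM

Our main result says that the attack of Proposition 1 is essentially the strongest one. The constants have not been optimized.

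**Theorem 1.** Let $K=40000$ and $m=I(KF)$, and suppose that $m\le n/4000$. Under Algorithm 4 below, for all costs and every $F$-total mobile attack, there are a point $z\in X$ and sets $\mathcal U(t)$ of at most $9m$ nodes such that

$$\max_{i\notin\mathcal U(t)}|x_i(t)-z|\to0,\qquad f(z)-f^*\le\frac{5m}{n}LR .$$

If $d=1$, the safety condition $\min_i\mu_i\le z\le\max_i\mu_i$ also holds.

**Corollary 1.** For every weighted undirected graph and every $F\ge1$,

$$\tfrac12 I(F)\le\lambda(F)\le4000\,I(KF).\tag{1}$$

For every undirected graph of maximum degree $\Delta\ge1$,

$$\tfrac12 B(F)\le\lambda_{\rm node}(F)\le4000\,B(K\Delta F).\tag{2}$$

*Proof.* The lower bounds follow from Proposition 1. The upper bound in (1) follows from Theorem 1 when $m\le n/4000$. Otherwise, a constant estimate gives $\lambda(F)\le n<4000m$. For (2), take $w_{ij}=1/\Delta$, so that $I(KF)\le B(K\Delta F)$. ∎

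The rest of this section proves Theorem 1. We show in turn how to store data, how to read the inputs, and how to agree on a result.

### 3.1 Confinement result

Suppose that each node has a symbol from a finite alphabet $\Sigma$, and that most nodes have the same one. Encode $a\in\Sigma$ by the basis vector $e_a\in\mathbb R^\Sigma$. Node $i$ keeps a vector $u_i\in\mathbb R^\Sigma$ and, for each neighbor $j$, a vector $p_{ij}\in\mathbb R^\Sigma$. We call these vectors the blocks of $\xi=(u,p)$. With sums over ordered pairs of neighbors, put

$$\|\xi\|^2=\sum_i|u_i|^2+\sum_{i,j}w_{ij}|p_{ij}|^2,\qquad \|\xi\|_1=\sum_i|u_i|+\sum_{i,j}w_{ij}|p_{ij}|.$$

Let $\|\xi\|_\infty$ be the largest norm of a block. Let $\Pi$ project every block onto the unit ball. Define

$$(Du)_{ij}=\frac{u_i-u_j}{2},\qquad (D^*p)_i=\sum_jw_{ij}\frac{p_{ij}-p_{ji}}2,\qquad J(u,p)=(D^*p,\,-Du).$$

In the inner product of $\|\cdot\|$, the map $D^*$ is the adjoint of $D$, so $J$ is skew-adjoint. Since $\sum_jw_{ij}\le1$, the operator $J$ has norm at most one in each of the three norms.

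**Algorithm 1.** (Restoration) Node $i$, with symbol $a_i$, sets $u_i=e_{a_i}$ and $p_{ij}=0$. The nodes repeat the following two rounds $T$ times.

1. (Predict) Exchange blocks of $\xi$ with the neighbors and compute $\zeta=\xi-J\xi$.
2. (Correct) Exchange blocks of $\zeta$ and replace $\xi$ by $\Pi(\xi-J\zeta)$.

Before use, every stored or received block of $\xi$ is projected onto the ball of radius 1, and every such block of $\zeta$ onto the ball of radius 2. Node $i$ averages its $T$ values of the $u$-block of $\zeta$. Its new symbol is one whose basis vector is nearest to this average.

This is an extragradient iteration (Korpelevich, 1976) for minimizing total variation, and (3) below is the usual estimate for it (Nemirovski, 2004). Ben-Ameur et al. (2013) used total variation for consensus with static stubborn agents. The next theorem describes the iteration under memory corruption. It makes no assumption on the connectivity of the graph.

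**Theorem 2.** Suppose that at most $s$ nodes start Algorithm 1 with a symbol other than $a$. Let $E=2s+200FT$. Under every $F$-total mobile attack, there is a set $S$ with

$$|S|\le32E,\qquad w(\partial S)\le132E/T,$$

such that at most $2FT+40F$ nodes outside $S$ finish with a symbol other than $a$.

*Proof.* Let $\xi_k$ be the actual state after $k$ iterations, so $\|\xi_k\|_\infty\le1$. Put $\zeta_k=\xi_k-J\xi_k$, and let $v_k$ be its $u$-part. Let $\tilde\zeta_k$ and $\tilde v_k$ be the corresponding values actually computed.

*Step 1: an iteration without attack.* Take $\xi^*=(e_a\mathbf 1,q)$ with $\|q\|_\infty\le1$. Using $\xi_k=\zeta_k+J\xi_k$ and $\langle J\zeta_k,\zeta_k\rangle=0$, we get

$$\|\xi_k-J\zeta_k-\xi^*\|^2=\|\xi_k-\xi^*\|^2+2\langle J\zeta_k,\xi^*\rangle+\|J\zeta_k-J\xi_k\|^2-\|J\xi_k\|^2 .$$

Here $\|J\zeta_k-J\xi_k\|=\|J^2\xi_k\|\le\|J\xi_k\|$. Also $\langle J\zeta_k,\xi^*\rangle=-\langle Dv_k,q\rangle$, because $D$ annihilates constants. Since $\Pi$ is nonexpansive and fixes $\xi^*$,

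$$\|\Pi(\xi_k-J\zeta_k)-\xi^*\|^2\le\|\xi_k-\xi^*\|^2-2\langle Dv_k,q\rangle.\tag{3}$$

*Step 2: the effect of the attack.* In a given round, call an ordered pair $(i,j)$ bad if $i$, $j$ or their link is attacked. The bad pairs have total weight at most $4F$.

In the first round, all blocks of $\zeta_k$ and $\tilde\zeta_k$ have norm at most 2. At an attacked node, $|\tilde v_{k,i}-v_{k,i}|\le4$. At any other node, this difference is at most the weight of its bad pairs $(i,j)$. The $p$-blocks differ only on bad pairs, and by at most 4. Hence

$$\|\tilde v_k-v_k\|_1\le8F,\qquad\|\tilde\zeta_k-\zeta_k\|_1\le24F.\tag{4}$$

Now compare $\xi_{k+1}$ with $\Pi(\xi_k-J\tilde\zeta_k)$ in $\|\cdot\|_1$. Each of the at most $2F$ nodes attacked in the two rounds contributes at most 4. At the other nodes, each pair that is bad in the second round contributes at most $2w_{ij}$ through $u_i$ and $2w_{ij}$ through $p_{ij}$. The total is at most $24F$. With (4), this gives

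$$\|\xi_{k+1}-\Pi(\xi_k-J\zeta_k)\|_1\le48F.$$

On the unit ball, the squared distance to a point of that ball is 4-Lipschitz. So (3) yields

$$\|\xi_{k+1}-\xi^*\|^2\le\|\xi_k-\xi^*\|^2-2\langle Dv_k,q\rangle+200F.\tag{5}$$

This holds for all admissible $q$ at once, and $\|\xi_0-\xi^*\|^2\le2s+\|q\|^2$.

*Step 3: the volume of the damage.* Take $q=0$. By (5), $\|\xi_k-\xi^*\|^2\le E$ for $k\le T$. In this case $J\xi^*=0$, so $\zeta_k-\xi^*=(\xi_k-\xi^*)-J(\xi_k-\xi^*)$. The two terms are orthogonal, and therefore $\|\zeta_k-\xi^*\|^2\le2E$. Put

$$\bar v=\frac1T\sum_{k<T}v_k,\qquad\rho_i=|\bar v_i-e_a|.$$

By convexity, $\sum_i\rho_i^2\le2E$. Thus the set $W=\{i:\rho_i>1/4\}$ has at most $32E$ nodes.

*Step 4: its boundary.* Let $q_{ij}$ be the unit vector in the direction of $\bar v_i-\bar v_j$ if $i\in W$ and $\bar v_i\ne\bar v_j$. Let it be zero otherwise. Then $\|q\|^2\le|W|\le32E$. Summing (5) over $k<T$ gives

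$$T\sum_{i\in W}\sum_jw_{ij}|\bar v_i-\bar v_j|\le33E.$$

For $\theta\ge1/4$, the set $S_\theta=\{i:\rho_i>\theta\}$ lies in $W$. Hence

$$\int_{1/4}^{1/2}w(\partial S_\theta)\,d\theta\le\sum_{i\in W}\sum_jw_{ij}|\rho_i-\rho_j|\le\frac{33E}{T}.$$

Some $S=S_\theta$ with $\theta\in[1/4,1/2]$ therefore has both stated properties.

*Step 5: decoding.* At most $2FT$ nodes are attacked during the run. Every other node decodes $\frac1T\sum_k\tilde v_{k,i}$. By (4), this vector is farther than $1/5$ from $\bar v_i$ for at most $40F$ nodes. At every remaining node outside $S$, it is within $0.7<1/\sqrt2$ of $e_a$, so the node decodes $a$. ∎

From now on, assume the hypothesis of Theorem 1. Every set satisfies $w(\partial S)\le|S|$, and $m<\lfloor n/2\rfloor$, so $m\ge KF$. Set

$$T=\lfloor m/(4F)\rfloor\ge m/(5F),\qquad r=m+2F.$$

An *epoch* consists of $2T$ rounds. At most $m/2$ nodes are attacked in an epoch.

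A *register* is a variable over a finite alphabet with one copy at each node. It *holds* $a$ if, just after an update step, at most $2m$ copies differ from $a$. A register holds at most one value and may hold none. Different registers are processed in parallel with separate variables, and their sets of wrong copies may differ.

**Lemma 1.**

(a) If at most $4m$ copies of a register differ from $a$, then it holds $a$ after one epoch of Algorithm 1.

(b) Given $N$ registers and a function $\phi$, the nodes can compute in $\lceil\log_2N\rceil$ epochs a register that holds $\phi(a_1,\dots,a_N)$ whenever the inputs hold $a_1,\dots,a_N$.

(c) Given $N$ bit registers, they can compute in the same time a register that holds 0 if all inputs hold 0, and holds 1 if some input holds 1. In the latter case the other inputs may be arbitrary.

*Proof.* For (a), apply Theorem 2 with $s=4m$. Then $E\le58m$ and $E/T\le240F$. So $|S|\le1856m\le n/2$ and $w(\partial S)\le31680F\le KF$. The definition of $m$ now forces $|S|\le m$. The number of wrong copies is at most $m+m/2+40F\le2m$.

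For (b), place the inputs at the leaves of a binary tree, padded with constants. At each level, every node pairs its copies of two sibling registers. This leaves at most $4m$ wrong copies, and (a) restores the pair. At the root, each node applies $\phi$.

For (c), pad with zeros and use OR instead of pairing. If either sibling holds 1, their OR has at most $2m$ zero copies. If both hold 0, it has at most $4m$ nonzero copies. Apply (a) at each level. ∎

### 3.2 Reading the inputs

Now let node $i$ start with its own symbol $\sigma_i\in\Sigma$. For a set $Y\subset\Sigma^n$, we want a register that tells whether the list $\sigma$ belongs to $Y$. As in Upfal (1994), each node considers the explanations of what it has seen. It will not choose among them by itself, because the network combines the verdicts through Lemma 1.

**Algorithm 2.** (Test for $Y$)

1. (Flood) Node $i$ starts in state $\sigma_i$. In every round of the next $n$ epochs, it sends its state to all neighbors. Its new state is the tuple of its stored state and the received messages, indexed by sender.
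2. (Compare) A *scenario* consists of an initial list and an $F$-total attack on Step 1, including all forged data. The possible states at each round form a finite set, so there are finitely many scenarios. For each scenario, node $i$ sets a bit to 1 if its final state equals the state it would have in that scenario, and to 0 otherwise.
3. (Combine) Apply Lemma 1(c) to these bit registers, replacing by zero those whose initial list is not in $Y$.

The running time does not depend on $Y$.

**Lemma 2.** The output holds 1 if $\sigma\in Y$. It holds 0 if $\operatorname{dist}(\sigma,\tau)>r$ for all $\tau\in Y$.

*Proof.* The actual run is a scenario, and its bit is 1 at every node. This proves the first claim.

For the second, fix a scenario whose initial list is at distance more than $r$ from $\sigma$. Let $H_t$ be the set of nodes whose states after $t$ rounds differ between this scenario and the actual run. Then $|H_0|>m+2F$.

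Suppose that $|H_t|>m+2F$. Remove from $H_t$ the nodes attacked in the next round of either run, and call the result $H$. Then $|H|>m$ and $H\subset H_{t+1}$. If $|H|\ge n-m$, then $|H_{t+1}|\ge n-m$.

Otherwise, both $H$ and its complement have more than $m$ nodes, so $w(\partial H)>KF$. The links leaving $H$ that are attacked in neither run have total weight more than $(K-2)F$. They have more than $(K-2)F$ endpoints outside $H$, since each node carries weight at most one. Each such endpoint receives different messages in the two runs. Hence $|H_{t+1}|\ge|H_t|+(K-4)F$.

In both cases, $|H_{t+1}|\ge\min\{n-m,|H_t|+1\}>m+2F$. By induction, $|H_t|\ge n-m$ for $t\ge n$. The register of this scenario therefore holds 0, and Lemma 1(c) applies. ∎

The growth argument is the one behind isoperimetric lower bounds in graph searching (Bernshteyn and Lee, 2021).

### 3.3 Agreement result

Between the two cases of Lemma 2, the output may hold no value. We cannot exclude this, but we can make it affect an arbitrarily small fraction of many registers. The method is related to interval halving in approximate agreement (Dolev et al., 1986) and to the containment of metastable bits (Friedrichs et al., 2018), as is Lemma 1(c).

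To *split* a bit register, regard its $n$ copies as an input list and run two tests in parallel. One asks whether the list has at least $n/3$ ones, and the other whether it has at least $2n/3$ ones. The two outputs are the children of the register.

**Lemma 3.** At least one child holds a value. If the parent holds a value, both children hold that value.

*Proof.* Let $b$ be the number of ones. By Lemma 2, the first child can fail to hold a value only if $b\in[n/3-r,n/3)$. The second can fail only if $b\in[2n/3-r,2n/3)$. These intervals are disjoint. If the parent holds 0, then $b\le2m<n/3-r$. If it holds 1, then $b\ge n-2m\ge2n/3$. ∎

**Algorithm 3.** (Agreement on $g:\Sigma^n\to X$ with precision $\delta$) Put $N=|\Sigma|^n$ and $h=\lceil8dR^2/\delta^2\rceil$. Choose a power of two $M\ge8hN$, and fix an order on $\Sigma^n$.

1. (Test) For every $\tau\in\Sigma^n$, run Algorithm 2 with $Y=\{\tau\}$.
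2. (Split) Split all registers repeatedly, for $\log_2M$ generations. This gives a table of bit registers with one row for each $\tau$ and $M$ columns.
3. (Average) The *choice* of a column of bits is the first $\tau$ whose bit is 1, or a default if there is none. For each of the $Q=M^h$ ordered $h$-tuples of columns, use Lemma 1(b) to compute the average of $g$ over their $h$ choices.
4. (Hold) Restore these $Q$ registers in every subsequent epoch. Each node takes the coordinatewise median of its $Q$ copies from the start of the current epoch and projects it onto $X$. This is its estimate.

**Theorem 3.** Assume $m\le n/4000$, and let the nodes start Algorithm 3 with the list $\sigma$. Under every $F$-total mobile attack, there is a point

$$z\in\operatorname{conv}\{g(\tau):\operatorname{dist}(\tau,\sigma)\le r\}$$

such that, at the end of Step 3 and in every later round, all but at most $9m$ nodes have estimates within $\delta$ of $z$.

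*Proof.* By Lemmas 2 and 3, the table has the following properties. All entries of row $\sigma$ hold 1. All entries of rows at distance more than $r$ from $\sigma$ hold 0. Each row has at most one entry that holds no value.

Call a column *settled* if all its entries hold values. At most $N$ columns are unsettled. The values held in a settled column determine a choice within distance $r$ of $\sigma$. Let $z$ be the average of $g$ over the choices of the settled columns. It lies in the stated convex hull.

Call a register of Step 3 *good* if it holds a point within $\delta/\sqrt d$ of $z$. To count the good registers, pick an $h$-tuple uniformly at random. It contains an unsettled column with probability at most $hN/M\le1/8$. Conditioned on containing none, its columns are independent and uniform among the settled ones. Their average then has mean $z$ and mean squared deviation at most $R^2/h$. It deviates by more than $\delta/\sqrt d$ with probability at most $1/8$. So at least $3Q/4$ registers are good. By Lemma 1(a), they hold the same values at the start of every later epoch.

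At the start of an epoch, the good registers have at most $2mQ$ wrong copies in total. Hence at most $8m$ nodes have $Q/4$ or more of these wrong copies. Every other node has more than $Q/2$ copies within $\delta/\sqrt d$ of $z$. Each coordinate of its median is then within $\delta/\sqrt d$ of that of $z$, so its estimate is within $\delta$ of $z$. During the epoch, at most $m/2$ further nodes are attacked. ∎

### 3.4 Convergence, accuracy and safety

The final algorithm finds a near-optimal point once and then refines the agreement on it. Put

$$\delta_k=2^{-k}\frac{mR}{16\sqrt d\,n}.$$

By the Arzelà–Ascoli theorem, there is a finite set $\Sigma_0$ of convex $L$-Lipschitz functions on $X$ such that every admissible cost, after subtracting a constant, is uniformly within $L\delta_0$ of a member of $\Sigma_0$.

**Algorithm 4.** (Resilient optimization) Phase $k=0,1,\dots$ runs Algorithm 3 with precision $\delta_k$. Its Hold step runs alongside Steps 1–3 of the next phase and is then discarded.

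1. In phase 0, the input of node $i$ is its approximation of $f_i$ in $\Sigma_0$. For a list $\tau$ of functions, $g(\tau)$ is a minimizer of $\sum_i\tau_i$ over $X$.
2. In phase $k\ge1$, the input of node $i$ consists of its estimate from phase $k-1$ and its minimizer $\mu_i$, both rounded to a finite $\delta_k$-net of $X$. For a list $\tau$, let $g(\tau)$ be the projection onto $Z(\tau)$ of the coordinatewise median of the listed estimates. If $d>1$, then $Z(\tau)=X$. If $d=1$, then $Z(\tau)$ is the interval between the $(r+1)$-th smallest and the $(r+1)$-th largest listed minimizers.

*Proof of Theorem 1.* Let $z_k$ be the point given by Theorem 3 for phase $k$.

*The first phase.* Let $x^*$ minimize $f$, and let $\tau$ be within distance $r$ of the actual input list $\sigma$. We have $\sum_i[\tau_i(g(\tau))-\tau_i(x^*)]\le0$. Replacing $\tau$ by $\sigma$ changes this sum by at most $2rLR$. Accounting for the approximation and using the convexity of $f$, we obtain

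$$f(z_0)-f^*\le\frac{2r}{n}LR+2L\delta_0.\tag{6}$$

*The later phases.* If $d>1$, let $C=X$. If $d=1$, let $C=[c_-,c_+]$ be the interval between the $(2r+1)$-th smallest and the $(2r+1)$-th largest of the $\mu_i$. Let $\Gamma(x)$ denote the segment from $x$ to $P_Cx$. We claim that for $k\ge1$,

$$z_k\text{ lies within }\eta_k=3\sqrt d\,\delta_{k-1}\text{ of }\Gamma(z_{k-1}).\tag{7}$$

By convexity, it suffices to prove this for $g(\tau)$ when $\tau$ is within distance $r$ of the actual input list. All but $9m+r<n/2$ of the estimates in $\tau$ are within $2\delta_{k-1}$ of $z_{k-1}$. Their median is therefore within $2\sqrt d\,\delta_{k-1}$ of $z_{k-1}$. This proves (7) for $d>1$.

For $d=1$, write $Z(\tau)=[\alpha,\beta]$. At most $r$ entries have been changed, so

$$\min_i\mu_i-\delta_k\le\alpha\le c_-+\delta_k,\qquad c_+-\delta_k\le\beta\le\max_i\mu_i+\delta_k.\tag{8}$$

Enlarge $[\alpha,\beta]$ to the smallest interval that also contains $C$. By (8), this moves any projection by at most $\delta_k$. The projection of $z_{k-1}$ onto an interval containing $C$ lies in $\Gamma(z_{k-1})$. This proves (7).

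*Convergence.* For $d>1$, (7) says that $|z_k-z_{k-1}|\le\eta_k$, and the $\eta_k$ are summable. For $d=1$, write

$$x=P_Cx+(x-c_+)_+-(c_--x)_+ .$$

The three functions $P_Cx$, $(x-c_+)_+$ and $(c_--x)_+$ are 1-Lipschitz and bounded on $X$. None increases when $x$ is replaced by a point of $\Gamma(x)$. By (7), each increases by at most $\eta_k$ from $z_{k-1}$ to $z_k$, so each converges along the sequence.

In both cases $z_k$ tends to some $z\in X$. Since $\delta_k\to0$, Theorem 3 gives the consensus claim. For $d=1$, (8) gives the safety condition.

*Accuracy.* The map $P_C$ is nonexpansive and is constant on $\Gamma(z_0)$. Hence, if $x$ lies within $\eta$ of $\Gamma(z_0)$, so does all of $\Gamma(x)$. By (7), $z$ lies within $\sum_{k\ge1}\eta_k=6\sqrt d\,\delta_0$ of $\Gamma(z_0)$.

On this segment, $f\le f(z_0)+2rLR/n$. This is clear if $z_0\in C$. If $d=1$ and $z_0>c_+$, then all but $2r$ of the costs have a minimizer at most $c_+$, and these costs are nondecreasing on the segment. The case $z_0<c_-$ is symmetric. With (6), we conclude that

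$$f(z)-f^*\le\frac{4r}{n}LR+8\sqrt d\,L\delta_0=\frac{4m+8F+m/2}{n}LR\le\frac{5m}{n}LR.\qquad∎$$

The costs are used after the start only to enforce safety. If we take $Z(\tau)=X$ for $d=1$ as well, the same proof gives convergence and accuracy even when the adversary permanently destroys the cost function of every node it visits.

## 4. EXAMPLES

We evaluate the bounds for node attacks, with $w_{ij}=1/\Delta$.

*Expanders:* Suppose that every set $S$ of at most $n/2$ nodes has at least $\kappa|S|$ outgoing edges. Then $m\le K\Delta F/\kappa$. For fixed $\kappa>0$ and $\Delta$, Theorem 1 tolerates a constant fraction of mobile adversaries, with loss $O(F)$ and error $O(F/n)$. Both orders are optimal by Proposition 1, applied to any set of $F$ nodes. This includes expanders of degree three.

*Grids:* Consider a $k$-dimensional grid with equal sides, for fixed $k\ge2$. Every set $S$ of at most $n/2$ nodes has at least $c_k|S|^{1-1/k}$ outgoing edges, for some $c_k>0$ (Bollobás and Leader, 1991). Subcubes attain this order. Hence (2) gives

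$$\lambda_{\rm node}(F)=\Theta\big(\min\{n,F^{k/(k-1)}\}\big).$$

In particular, a planar grid tolerates up to a constant times $\sqrt n$ mobile adversaries while losing $O(F^2)$ nodes. The loss does not depend on the size of the grid, although its spectral gap and conductance tend to zero.

*Unbounded Degrees:* The dependence on $\Delta$ cannot be removed entirely from (2). Take a clique of $q$ hubs, and for each pair of hubs add one node adjacent to exactly that pair.

For fixed $s$ and large $q$, we have $B(s)\le s+s^2$. Indeed, let $S$ be admissible for $B(s)$. If some hub of $S$ had no neighbor outside $S$, then $S$ would contain all hubs and all but $s^2$ added nodes, which is too many. So every hub of $S$ is among its at most $s$ boundary nodes. Every non-boundary node of $S$ is then attached to two of these hubs.

On the other hand, $\lambda_{\rm node}(1)\ge(q-1)/2$. Let run $(a,\pm)$ have all costs equal to $\pm L\langle\nu,x\rangle$, with hub $a$ permanently attacked. Define these $2q$ runs together, round by round. In run $(a,\pm)$, hub $a$ sends to the node of the pair $\{a,b\}$ what it sends honestly in run $(b,\mp)$. That node cannot distinguish run $(a,+)$ from run $(b,-)$. If $\varepsilon<1/2$, it is exceptional in one of them at every sufficiently late time. Counting over the $q(q-1)$ ordered pairs gives $2q\ell\ge q(q-1)$. If $\varepsilon\ge1/2$, then $\varepsilon n\ge(q-1)/2$ anyway.

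## 5. CONCLUSION

On undirected networks, the isoperimetric profile determines, up to constant factors, how many nodes must be given up under mobile attacks and how accurately the others can optimize. On graphs of bounded degree, mobility, memory corruption and Byzantine messages together cost only constant factors more than crashes.

The restoration step for a bit is inexpensive: each message has four real numbers, and a node needs only $T$ and its own link weights. The full algorithm, however, enumerates scenarios and uses at least exponential resources. It remains open whether the same guarantees can be reached with polynomial resources, without knowledge of the topology, or on directed networks.
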